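# NONEXPANSIVE MODELS IN UNIFORMLY CONVEX SPACES FOR UNIFORMLY EQUI-CONTINUOUS MAPPINGS: EXISTENCE AND NON-EXISTENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a uniformly equi-continuous mapping is a nonexpansive mapping in a uniformly convex space, written in other coordinates. Suppose that its domain embeds uniformly in a Hilbert space, as bounded subsets of $L^p$, $1\le p<\infty$, do. Then the answer is yes, provided that the new domain is allowed to be non-convex, and the new norm can be taken arbitrarily close to a Hilbert norm. For convex domains the answer is no. We construct a uniformly Lipschitzian, quasi-nonexpansive self-mapping of the unit ball of $\ell^2$ which satisfies Condition (A) and is not uniformly conjugate to a restriction of any asymptotically nonexpansive self-mapping of a convex subset of a uniformly convex space. Nor is it uniformly conjugate to an asymptotically nonexpansive mapping on any subset of $L^p$, $1\le p<\infty$.

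2020 *Mathematics Subject Classification.* Primary 47H09; Secondary 46B20, 46B80.

*Key words and phrases.* Uniformly equi-continuous mapping, asymptotically nonexpansive mapping, quasi-nonexpansive mapping, uniform conjugacy, uniformly convex Banach space.

## 1. Introduction and Preliminaries

Let $K$ be a nonempty subset of a real Banach space, and let $T\colon K\to K$ have fixed point set $F(T)$. Following Goebel and Kirk [6], $T$ is *asymptotically nonexpansive* if $T^n$ is $k_n$-Lipschitz for every $n$, where $1\le k_n\to1$. It is *uniformly Lipschitzian* if its iterates have a common Lipschitz constant, and *uniformly equi-continuous* if they have a common modulus of uniform continuity.

Suppose that $F(T)\ne\emptyset$. Then $T$ is *quasi-nonexpansive* if $\|Tx-y\|\le\|x-y\|$ for $x\in K$ and $y\in F(T)$. It satisfies *Condition* (A) if $\|x-Tx\|\ge g(d(x,F(T)))$ for a nondecreasing function $g$ that vanishes only at $0$.

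Qin, Su and Shang [11] and Saluja [12] proved convergence theorems for uniformly equi-continuous, asymptotically quasi-nonexpansive mappings on convex subsets of uniformly convex spaces. Remark 1.1 of [12] places uniform equi-continuity at the end of the chain

$$\text{asymptotically nonexpansive}\Rightarrow\text{uniformly Lipschitzian}\Rightarrow\text{uniformly Hölder}\Rightarrow\text{uniformly equi-continuous}.$$

The last property differs from the others in being preserved by every uniform change of coordinates. It is therefore natural to ask whether such changes of coordinates account for all of the added generality.

A *uniform embedding* is an injective map $\Phi$ such that $\Phi$ and $\Phi^{-1}$ are uniformly continuous.

**Definition 1.1.** A mapping $S\colon C\to C$ is a *model* of $T\colon K\to K$ if $S\Phi=\Phi T$ for some uniform embedding $\Phi\colon K\to C$. We do not require $\Phi$ to be onto.

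**Remark 1.1.** A mapping with an asymptotically nonexpansive model is uniformly equi-continuous. Our question is whether the converse holds with $C$ in a uniformly convex space.

There are two related lines of earlier work. The first is remetrization. The metric $\sup_{n\ge0}\|T^nx-T^ny\|$, truncated if necessary, makes $T$ nonexpansive; see Goebel and Kirk [7] and, for semigroups, Ko and Tan [9]. This construction gives no information about uniform convexity.

The second is the linear similarity problem. Sz.-Nagy [14] showed that a Hilbert space operator with bounded positive and negative powers is similar to a unitary operator. Foguel [5] found a power-bounded operator that is not similar to a contraction. Kalton and Le Merdy [8] showed that a similarity cannot always bring the power bound close to $1$. These counterexamples exclude only linear changes of coordinates with a Hilbert space as target.

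In this paper we allow nonlinear changes of coordinates and all uniformly convex targets. If $K$ embeds uniformly in a Hilbert space, then uniform equi-continuity is equivalent to having a nonexpansive model on a subset of a uniformly convex space (Theorem 2.1). Even for the Hilbert ball, this subset cannot always be chosen convex (Theorem 2.2), and the space cannot always be chosen among the spaces $L^p$, $p<\infty$ (Theorem 2.3). One mapping gives both negative results, and it satisfies the hypotheses of the convergence theorems of [12].

We use four known results. A function $\psi$ on $X\times X$ is of *negative type* if $\psi(x,y)=\|\Phi x-\Phi y\|^2$ for some map $\Phi$ from $X$ to a Hilbert space. Convergent sums of such functions with nonnegative coefficients are again of negative type.

**Lemma 1.1** (See [13]). *If $\psi$ is of negative type, so are $1-e^{-t\psi}$ for $t>0$ and $\psi^\theta$ for $0<\theta\le1$. For $1\le p\le2$, the function $\|x-y\|^p$ is of negative type on $L^p$.*

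**Lemma 1.2** (See [3]). *Let $D$ be a bounded closed convex subset of a uniformly convex Banach space $E$. For each $\varepsilon>0$ there is $\delta>0$ with the following property. If $S\colon D\to E$ is nonexpansive and $y_1,\dots,y_n\in D$ satisfy $\|y_i-y_k\|-\|Sy_i-Sy_k\|\le\delta$ for all $i,k$, then*
$$\Big\|S\Big(\frac1n\sum_i y_i\Big)-\frac1n\sum_i Sy_i\Big\|\le\varepsilon .$$

**Lemma 1.3** (See [15]). *For $D$ as in Lemma 1.2 there is a strictly increasing function $g$ with $g(0)=0$ such that*
$$\tfrac12\|y\|^2+\tfrac12\|y'\|^2-\big\|\tfrac12(y+y')\big\|^2\ge g(\|y-y'\|)\qquad(y,y'\in D).$$

**Lemma 1.4** (See [4]). *Let $1<p<\infty$, and let $\mathcal E_0,\dots,\mathcal E_n$ be the conditional expectations for a monotone sequence of $\sigma$-algebras on a probability space. If $c_k\in[-1,1]$, then the norm of $\sum_k c_k(\mathcal E_k-\mathcal E_{k-1})$ on $L^p$ is at most a constant $\beta_p$ depending only on $p$.*

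## 2. Main Results

We begin with three lemmas. The first shows that, after taking fourth roots, a small perturbation of a metric can be realized exactly by perturbing a Hilbert norm.

**Lemma 2.1.** *Let $0<\varepsilon<1$ and $\delta=(\varepsilon/12)^2$. Let $\rho,\rho'$ be metrics on $X$ with $\rho\le\rho'\le(1+\delta)\rho$. Suppose that $\Phi$ maps $X$ into a Hilbert space $H$ and $\|\Phi x-\Phi y\|^4=\rho(x,y)$. Then $H$ has a uniformly convex norm $|\cdot|$ such that $|\Phi x-\Phi y|^4=\rho'(x,y)$ for all $x,y\in X$, and*
$$(1-\varepsilon)\|v\|^2\le|v|^2\le(1+\varepsilon)\|v\|^2\qquad(v\in H).\tag{2.1}$$

*Proof.* We may assume that $X$ has at least two points. For $e=(x,y)$ with $x\ne y$, put
$$u_e=\frac{\Phi x-\Phi y}{\|\Phi x-\Phi y\|},\qquad Q_e=\frac{\rho'(x,y)}{\rho(x,y)}.$$
We claim that for any two such pairs $e=(x,y)$ and $e'=(x',y')$,
$$|Q_e-Q_{e'}|\le\varepsilon\,(1-|\langle u_e,u_{e'}\rangle|).\tag{2.2}$$

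Write $\psi=\rho^{1/2}$. By symmetry and scaling, assume that $\psi(x,y)=1$, that $b=\psi(x',y')\le1$, and that $c=\langle u_e,u_{e'}\rangle\ge0$. Put $s_1=\psi(x,x')$, $s_2=\psi(y,y')$ and $s=\max(s_1,s_2)$. Polarization and the triangle inequality for $\rho$ give
$$2c\sqrt b=\psi(x,y')+\psi(y,x')-s_1-s_2\le\sum_{k=1}^2\Big(\sqrt{s_k^2+b^2}-s_k\Big).$$
For $t\ge0$ we have $\sqrt{t^2+b^2}-t\le b^2/(b+t)\le b/(1+t)$. Hence $2c\le1+1/(1+s)$, and so $1-c\ge\frac14\min(1,s)$.

On the other hand,
$$Q_{e'}-Q_e=\big(\rho'(x',y')-\rho'(x,y)\big)+Q_{e'}\big(\rho(x,y)-\rho(x',y')\big).$$
By the triangle inequality, each of the two terms has modulus at most $4s^2$. Therefore
$$|Q_e-Q_{e'}|\le\min(\delta,8s^2)\le3\sqrt\delta\,\min(1,s)\le\varepsilon(1-c),$$
which is (2.2).

Put $\lambda_e=Q_e^{1/2}-1+\varepsilon\in[\varepsilon,2\varepsilon]$ and define
$$|v|^2=(1-\varepsilon)\|v\|^2+\sup_e\lambda_e\langle v,u_e\rangle^2 .$$
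This is a norm satisfying (2.1). The supremum is a convex function of $v$, so
$$\Big|\frac{v+v'}2\Big|^2\le\frac{|v|^2+|v'|^2}2-(1-\varepsilon)\Big\|\frac{v-v'}2\Big\|^2 .$$
Thus the norm is uniformly convex. By (2.2),
$$\lambda_{e'}\langle u_e,u_{e'}\rangle^2\le\lambda_{e'}-\varepsilon(1-|\langle u_e,u_{e'}\rangle|)\le\lambda_e .$$
It follows that $|u_e|^2=1-\varepsilon+\lambda_e=Q_e^{1/2}$, that is, $|\Phi x-\Phi y|^4=\rho'(x,y)$. $\square$

The counterexample is built from finite groups. For integers $M,m\ge1$ put
$$V=(\mathbb Z_2^m)^M,\qquad G=V\oplus\mathbb Z_2^M .$$
An element $u=(v,w)$ of $G$ has coordinates $v_{j,r}$ and $w_j$, where $1\le j\le M$ and $1\le r\le m$. We call $j$ the *level* of these coordinates. The corresponding basis vectors are $a_{j,r}$ and $b_j$, and $|w|$ is the number of nonzero coordinates of $w$.

Let $G_j$ be the subgroup of elements that vanish at all levels greater than $j$. Thus $G_0=\{0\}$ and $G_M=G$. The map
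$$A_{j,r}u=u+v_{j,r}b_j$$
is an automorphism of $G_j$. Finally, $B$ denotes the closed unit ball of $\ell^2$.

**Lemma 2.2.** *There is a uniformly Lipschitzian mapping $T\colon B\to B$ with*
$$\|Tx\|\le\|x\|,\qquad\|x-Tx\|\ge\tfrac34\|x\|\qquad(x\in B)\tag{2.3}$$
*and with the following property. For all integers $M,m\ge1$ and $q\ge2$ there are a finite probability space $\Omega$, a measure-preserving action $\omega\mapsto\omega+u$ of $G$ on $\Omega$, and a map $z\colon\Omega\to B$ such that:*

(i) *For $\omega\in\Omega$ and $u=(v,w)\in G$,*
$$\|z(\omega+u)-z(\omega)\|^2=\frac{2\cdot\mathbf 1_{v\ne0}+4|w|}{16(M+1)} .$$

(ii) *For each $(j,r)$ there are an integer $h\ge q$, a set $\Omega'\subset\Omega$ and a map $\sigma\colon\Omega'\to\Omega$ with*
$$T^hz(\omega+u)=z(\sigma\omega+A_{j,r}u)\qquad(\omega\in\Omega',\ u\in G_j),\tag{2.4}$$
$$\mathbb E\varphi\le\mathbb E[\mathbf 1_{\Omega'}\,\varphi\circ\sigma]+1/q\qquad\text{for all }\varphi\colon\Omega\to[0,1].\tag{2.5}$$

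*Proof.* **Step 1: a finite system.** Fix $M,m,q$ and put $N=q^{Mm+1}$. Write each *time* $n\in\{0,\dots,N-1\}$ in base $q$ with $Mm+1$ digits. Starting from the most significant, call the first $Mm$ digits
$$n_{1,1},\dots,n_{1,m},\ n_{2,1},\ \dots,\ n_{M,m}.$$
The digit $n_{j,r}$ has level $j$, and the last digit has level $M+1$.

For $n<n'$, let $J(n,n')$ be the level of the most significant digit in which $n$ and $n'$ differ. Then $J(n,n')=\min_{n\le k<n'}J(k,k+1)$. Put
$$\lambda_{j,n}(v)=\sum_{r=1}^m n_{j,r}v_{j,r}\in\mathbb Z_2 .$$

A *label* at time $n$ is a list $\alpha=(n;g_{n+1},\dots,g_{N-1})$ with all $g_k\in G$. For $n<N-1$, put $\tau\alpha=(n+1;g_{n+2},\dots,g_{N-1})$ and define $\Gamma_\alpha\colon G\to G$ as follows. Let $j=J(n,n+1)$, which we call the level of the step. If $j=M+1$, then $\Gamma_\alpha$ is the identity. Otherwise $\Gamma_\alpha$ adds $\lambda_{j,n+1}(v)-\lambda_{j,n}(v)$ to $w_j$, and overwrites all coordinates of level greater than $j$ with those of $g_{n+1}$.

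Let $\Omega$ consist of the pairs $(\alpha,x)$ with $x\in G$. The time $n$ is chosen uniformly and, given $n$, the elements $x,g_{n+1},\dots,g_{N-1}$ are independent and uniform. The group $G$ acts by translating $x$. The step $(\alpha,x)\mapsto(\tau\alpha,\Gamma_\alpha x)$ is bijective on the levels up to $j$ and fills the other levels with independent uniform values. Hence it carries the uniform law at time $n$ to the uniform law at time $n+1$.

Given $(j,r)$, let $h\ge q$ be the place value of the digit $n_{j,r}$. Let $\Omega'=\{n_{j,r}<q-1\}$, and let $\sigma$ consist of $h$ steps. Then $\sigma$ carries the measure restricted to $\Omega'$ to the measure restricted to $\{n_{j,r}>0\}$. This gives (2.5).

All of these $h$ steps have level at least $j$. If two points differ by $u=(v,w)\in G_j$, then the step from time $k$ to time $k+1$ adds $(\lambda_{j,k+1}(v)-\lambda_{j,k}(v))b_j$ to their difference. These increments sum to $v_{j,r}b_j$. Therefore
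$$\sigma(\omega+u)=\sigma\omega+A_{j,r}u\qquad(\omega\in\Omega',\ u\in G_j).\tag{2.6}$$

**Step 2: extension to a Lipschitz retract.** Regard $H_0=\ell^2(V)\oplus\mathbb C^M$ as a real Euclidean space with norm
$$\|(s,\zeta)\|^2=\frac1{M+1}\Big(\|s\|_2^2+\sum_{j=1}^M|\zeta_j|^2\Big).$$
The set
$$Z=\{(s,\zeta):s\ge0,\ \|s\|_2=1,\ |\zeta_j|\le1\text{ for all }j\}$$
lies in the unit ball of $H_0$.

There is a $4$-Lipschitz retraction $R\colon H_0\to Z$. To obtain it, project each $\zeta_j$ onto the unit disc, and normalize the vector $s^++(1-\|s^+\|_2)^+\mathbf 1_{\{0\}}$. This vector is a $2$-Lipschitz function of $s$ and has norm at least $1/2$.

Identify $(v,w)\in G$ with the unit vector $\big(\mathbf 1_{\{v\}},((-1)^{w_j})_j\big)\in Z$, and put
$$t_{j,n}(s)=\sum_{v:\ \lambda_{j,n}(v)=1}s(v)^2 .$$
A step of level $M+1$ extends to $Z$ as the identity. We extend a step $\Gamma_\alpha$ of level $j\le M$ by the following rules.

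- Leave $\zeta_k$ unchanged for $k<j$, and multiply $\zeta_j$ by $\exp\big(\pi i\,[t_{j,n+1}(s)-t_{j,n}(s)]\big)$.
- For $k>j$, replace $\zeta_k$ by the corresponding coordinate of $g_{n+1}\in Z$.
- Replace the probability $s^2$ on $V$ by its image under the overwriting of the levels greater than $j$.

These rules agree with Step 1 on $G$. The new value of $s$ at a point of $V$ is the Euclidean norm of the old $s$ on the fibre over that point. Hence the action on $s$ is nonexpansive.

Consider the composition of consecutive steps from time $n$ to time $n'$, and let $j=J(n,n')$. If $j=M+1$, it is the identity. Otherwise it leaves $\zeta_k$ unchanged for $k<j$. It also preserves the marginal of $s^2$ at level $j$ at every step, so it multiplies $\zeta_j$ by
$$\exp\big(\pi i\,[t_{j,n'}(s)-t_{j,n}(s)]\big).$$
This factor is $2\pi$-Lipschitz in $s$, because $\|s^2-\tilde s^2\|_1\le2\|s-\tilde s\|_2$.

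Just after the last step of level $j$, neither $(\zeta_k)_{k>j}$ nor the marginal of $s^2$ on the levels greater than $j$ depends on the starting point. The remaining steps update these data using only these data and the label. So the final values of $\zeta_k$, $k>j$, are constant. We conclude that every composition of consecutive steps is $(1+2\pi)$-Lipschitz on $Z$.

**Step 3: assembling one mapping.** For every triple $(M,m,q)$ and each of its labels $\alpha$, take a copy $H_\alpha$ of the corresponding space $H_0$ and one further unit vector $e_\alpha$. Identify $\ell^2$ with the orthogonal sum of all the spaces $\mathbb Re_\alpha\oplus H_\alpha$. Let $\Pi_\alpha$ be the orthogonal projection onto $H_\alpha$. For $y\in Z\subset H_\alpha$ define the unit vector
$$\kappa_\alpha y=(1-\|y\|^2/16)^{1/2}e_\alpha+y/4 .$$
The map $\kappa_\alpha$ is $1$-Lipschitz, and $\langle\kappa_\alpha y,e_\alpha\rangle>7/8$.

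Let $\vartheta$ equal $0$ on $(-\infty,3/4]$, equal $1$ on $[7/8,\infty)$, and be affine on $[3/4,7/8]$. For $\|x\|=1$ and $0\le t\le1$ put
$$T(tx)=t\sum_\alpha\vartheta(\langle x,e_\alpha\rangle)\,\kappa_{\tau\alpha}\Gamma_\alpha R(4\Pi_\alpha x),$$
where the sum is over the labels for which $\tau\alpha$ is defined. Since $(3/4)^2>1/2$, at most one term is nonzero. If the term with label $\alpha$ is nonzero, then $\langle x-Tx,e_\alpha\rangle>3/4$. If there is no such term, then $Tx=0$. This proves (2.3).

We have $T\kappa_\alpha=\kappa_{\tau\alpha}\Gamma_\alpha$ when $\tau\alpha$ is defined, and $T\kappa_\alpha=0$ otherwise. Hence, for $\|x\|=1$,
$$T^kx=\sum_\alpha\vartheta(\langle x,e_\alpha\rangle)\,\kappa_{\tau^k\alpha}\Gamma_{\tau^{k-1}\alpha}\cdots\Gamma_\alpha R(4\Pi_\alpha x),$$
where the sum is over the labels for which $\tau^k\alpha$ is defined. By Step 2, each term has an absolute Lipschitz constant. At any two given points, at most two terms are involved. So all $T^k$ are $L$-Lipschitz on the unit sphere for one constant $L$. By homogeneity they are $(L+1)$-Lipschitz on $B$.

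Finally, put $z(\alpha,x)=\kappa_\alpha x$. Property (i) follows by direct computation, since the points of $G$ are unit vectors of $H_0$. Equation (2.4) follows from (2.6). $\square$

In the next lemma $m=1$ and $a_j=a_{j,1}$. For a function $\Delta$ on $G$, we write $\Delta[X]$ for its average over a subset $X$.

**Lemma 2.3.** *For each $2<p<\infty$ there is a function $\Theta$, with $\Theta(\eta)\to0$ as $\eta\to0$, such that the following holds for every $M$. Let $G$ act on a finite probability space $\Omega$ preserving the measure. Let $f$ map $\Omega$ into the unit ball of $L^p(\nu)$, and put*
$$\Delta(u)=\mathbb E\|f(\omega+u)-f(\omega)\|^p .$$
*If $\Delta\le\eta^p$ on $V$, then*
$$\Delta[G]\le\Theta(\eta)+\frac12\sum_{j=1}^M\Big(\Delta[a_j+b_j+G_{j-1}]-\Delta[a_j+G_{j-1}]\Big).\tag{2.7}$$

*Proof.* We first write $\Delta$ in bilinear form. For real $r\ne0$ put
$$g(r)=\frac{|1-r|^p-1-|r|^p}{|r|+|r|^{p-1}} .$$
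This function is $C^1$, and $g(1/r)=g(r)$. As $r\to0$, both $g(r)+p\operatorname{sgn}r$ and $rg'(r)$ are $O(|r|^{\min(1,p-2)})$. So the two functions $t\mapsto g(\pm e^t)\pm p$ lie in the Sobolev space $H^1(\mathbb R)$, and their Fourier transforms are integrable. Consequently
$$g(r)=\int\chi(r)\,d\mu(\chi)$$
for a finite complex measure $\mu$ on the characters $\chi(r)=|r|^{i\xi}$ and $\chi(r)=|r|^{i\xi}\operatorname{sgn}r$, where $\xi\in\mathbb R$. With the convention $\chi(0)=0$, we obtain for all real $s,t$
$$|s-t|^p=|s|^p+|t|^p+\int\Big(|s|^{p-1}\overline{\chi(s)}\,|t|\chi(t)+|t|^{p-1}\overline{\chi(t)}\,|s|\chi(s)\Big)d\mu(\chi).$$

Regard $f$ as a scalar function on the product of $\Omega$ with the measure space of $\nu$. Put $X_\chi=|f|^{p-1}\overline{\chi(f)}$ and $Y_\chi=|f|\chi(f)$. These lie in the unit balls of $L^{p/(p-1)}$ and $L^p$ respectively. Let $L_u$ denote translation by $u$. Since $L_u$ is a measure-preserving involution,
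$$\Delta(u)=2\|f\|_p^p+\mathcal F(L_u),\qquad\text{where}\quad\mathcal F(O)=2\int\langle X_\chi,OY_\chi\rangle\,d\mu(\chi)\tag{2.8}$$
and $\langle\cdot,\cdot\rangle$ is the bilinear pairing.

Let $P_j$, $P_j'$, $P_j''$ and $P_V$ be the averages of $L_u$ over the subgroups $G_j$, $G_{j-1}+\{0,b_j\}$, $G_{j-1}+\{0,a_j+b_j\}$ and $V$ respectively. Comparing coefficients on the four cosets of $G_{j-1}$ in $G_j$ gives
$$P_j-P_{j-1}=\tfrac12P_{j-1}(L_{a_j+b_j}-L_{a_j})-(P_j'-P_j)-2(P_j''-P_j).$$
Sum over $j$, apply $\mathcal F$, and use (2.8) and $\Delta(0)=0$. This gives
$$\Delta[G]=\frac12\sum_{j=1}^M\Big(\Delta[a_j+b_j+G_{j-1}]-\Delta[a_j+G_{j-1}]\Big)-\mathcal F(\Lambda),$$
where $\Lambda=\sum_j(P_j'-P_j)+2\sum_j(P_j''-P_j)$.

Both $P_0,P_1',P_1,P_2',\dots$ and $P_0,P_1'',P_1,P_2'',\dots$ are monotone sequences of conditional expectations. By Lemma 1.4 and Fubini's theorem, $\|\Lambda\|\le3\beta_p$ on $L^p$. Since $a_j\in V$, we have $P_j'P_V=P_j''P_V=P_jP_V$, and so $\Lambda P_V=0$.

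The function $t\mapsto|t|\chi(t)$ is $(1+|\xi|)$-Lipschitz. Hence $\|Y_\chi-P_VY_\chi\|_p\le\min\{2,(1+|\xi|)\eta\}$, and
$$|\mathcal F(\Lambda)|\le\Theta(\eta):=6\beta_p\int\min\{2,(1+|\xi|)\eta\}\,d|\mu| .$$
By dominated convergence, $\Theta(\eta)\to0$ as $\eta\to0$. $\square$

We now prove the positive result. Its hypothesis on $K$ holds for all subsets of Hilbert spaces and for all compact sets. By the Mazur map, it also holds for all bounded subsets of $L^p$, $1\le p<\infty$ (see [2, Chapter 9]).

**Theorem 2.1.** *Let $K$ be a metric space that embeds uniformly in a Hilbert space, and let $\mathcal T$ be a family of self-mappings of $K$. The following are equivalent.*

(a) *The finite compositions of members of $\mathcal T$ have a common modulus of uniform continuity.*

(b) *There is a uniform embedding $\Phi$ of $K$ in a uniformly convex Banach space such that $\Phi T\Phi^{-1}$ is nonexpansive on $\Phi(K)$ for every $T\in\mathcal T$.*

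*For each $\varepsilon\in(0,1)$, the space in* (b) *can be taken to be a Hilbert space with an equivalent norm satisfying* (2.1). *In particular, a self-mapping of such a $K$ is uniformly equi-continuous if and only if it has a nonexpansive model on a subset of a uniformly convex space.*

*Proof.* Clearly (b) implies (a). Assume (a). We may take $K$ to be a subset of a Hilbert space. Put
$$d(x,y)=\sup_W\|Wx-Wy\|\in[0,\infty],$$
where $W$ runs over the identity and all finite compositions of members of $\mathcal T$. Then $d(Tx,Ty)\le d(x,y)$ for $T\in\mathcal T$.

Let $t_0=1$, and choose $0<t_{k+1}\le t_k/4$ so that $\|x-y\|\le t_{k+1}$ implies $d(x,y)\le t_k$. Define
$$\phi(t)=\sum_{k\ge0}2^{-k}(1-e^{-t/t_k}),\qquad\phi(\infty)=2 .$$
This function is continuous, strictly increasing and concave, and $\phi(0)=0$. Moreover,
$$2^{-k}\le\phi(t_k)\le\sum_{j<k}2^{-j}4^{j-k}+2^{1-k}\le3\cdot2^{-k}.$$

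If $t_{k+1}<\|x-y\|\le t_k$ with $k\ge1$, then $\phi(d(x,y))\le\phi(t_{k-1})\le12\,\phi(\|x-y\|)$. If $\|x-y\|>t_1$, then $\phi(d(x,y))\le2\le4\,\phi(\|x-y\|)$.

Choose $\theta\in(0,1]$ with $12^\theta\le1+(\varepsilon/12)^2$, and put
$$\rho(x,y)=\phi(\|x-y\|)^\theta,\qquad\rho'(x,y)=\phi(d(x,y))^\theta .$$
By concavity these are metrics, and $\rho\le\rho'\le12^\theta\rho$. By Lemma 1.1, $\rho^{1/2}$ is of negative type. So there is a map $\Phi$ into a Hilbert space with $\|\Phi x-\Phi y\|^4=\rho(x,y)$, and this map is a uniform embedding. For the norm given by Lemma 2.1,
$$|\Phi Tx-\Phi Ty|^4=\rho'(Tx,Ty)\le\rho'(x,y)=|\Phi x-\Phi y|^4\qquad(T\in\mathcal T).\qquad\square$$

For the next two theorems, $T$ is the mapping of Lemma 2.2. By (2.3), $F(T)=\{0\}$, $T$ is quasi-nonexpansive, and $T$ satisfies Condition (A).

Both proofs start from the same observation. A uniform embedding $\Phi$ of $B$ in a Banach space is bounded, because $B$ is bounded and convex. After rescaling, we may assume that $\|\Phi\|\le1/2$. Put $f=\Phi\circ z$. By Lemma 2.2(i), there are $c_0>0$ and numbers $\eta_M\to0$, determined by $\Phi$ and independent of $m$ and $q$, such that for $u=(v,w)$
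$$\|f(\omega+u)-f(\omega)\|\le\eta_M\ \text{ if }w=0,\qquad\|f(\omega+u)-f(\omega)\|\ge c_0\ \text{ if }|w|\ge M/2 .\tag{2.9}$$

**Theorem 2.2.** *The uniformly Lipschitzian, quasi-nonexpansive mapping $T\colon B\to B$ of Lemma 2.2 has no asymptotically nonexpansive model on a convex subset of a uniformly convex Banach space.*

*Proof.* Suppose that $S\colon C\to C$ is such a model, with constants $k_n$ and embedding $\Phi$ normalized as above. Extending $S$ by continuity, we may assume that $C$ is closed. Let $D\subset C$ be the closed convex hull of $\Phi(B)$.

Fix $M$ and then $\varepsilon>0$ so that $2\eta_M+5M\varepsilon<c_0$. By Lemma 1.3 there is $\gamma>0$ such that
$$\|y-y'\|\le\varepsilon+\gamma\Big(\tfrac12\|y\|^2+\tfrac12\|y'\|^2-\big\|\tfrac12(y+y')\big\|^2\Big)\qquad(y,y'\in D).$$
Fix $m\ge\gamma/\varepsilon$. The group $G$ is now fixed, and we shall let $q\to\infty$. For a subgroup $U$ of $G$ put
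$$f_U(\omega)=\frac1{|U|}\sum_{u\in U}f(\omega+u)\in D .$$
We shall show that, for large $q$,
$$\mathbb E\|f_V(\omega+b_j)-f_V(\omega)\|\le5\varepsilon\qquad(1\le j\le M).\tag{2.10}$$

Fix $j$. Let $U_r$ be generated by $a_{j,1},\dots,a_{j,r}$, with $U_0=\{0\}$. The point $f_{U_r}(\omega)$ is the midpoint of $f_{U_{r-1}}(\omega)$ and $f_{U_{r-1}}(\omega+a_{j,r})$. Hence
$$\sum_{r=1}^m\mathbb E\|f_{U_{r-1}}(\omega+a_{j,r})-f_{U_{r-1}}(\omega)\|\le m\varepsilon+\gamma\sum_{r=1}^m\big(\mathbb E\|f_{U_{r-1}}\|^2-\mathbb E\|f_{U_r}\|^2\big)\le2m\varepsilon .$$
So for each $q$ there is an $r$ such that $U=U_{r-1}$ and $a=a_{j,r}$ satisfy
$$\mathbb E\|f_U(\omega+a)-f_U(\omega)\|\le2\varepsilon .\tag{2.11}$$

Take $h,\Omega',\sigma$ from Lemma 2.2(ii) for this pair $(j,r)$. The mapping $\tilde S=k_h^{-1}S^h$ is nonexpansive on $D$, and (2.4) gives
$$\tilde Sf(\omega+u)=k_h^{-1}f(\sigma\omega+A_{j,r}u)\qquad(\omega\in\Omega',\ u\in G_j).$$
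For $\omega\in\Omega'$ and $u,u'\in G_j$, consider the nonnegative *loss*
$$\|f(\omega+u)-f(\omega+u')\|-\|\tilde Sf(\omega+u)-\tilde Sf(\omega+u')\| .$$
Let $\varphi(\omega)\in[0,1]$ be the average of $\|f(\omega+u)-f(\omega+u')\|$ over $u,u'\in G_j$. Since $A_{j,r}$ permutes $G_j$, the average loss is $\varphi(\omega)-k_h^{-1}\varphi(\sigma\omega)$. By (2.5), its integral over $\Omega'$ is at most $1/q+1-k_h^{-1}$. This tends to $0$, because $h\ge q$. As $G_j$ is fixed, the integral over $\Omega'$ of the largest loss also tends to $0$.

The map $A_{j,r}$ fixes $U$ pointwise and sends $a$ to $a+b_j$. Apply Lemma 1.2 to the points $f(\omega+u)$, first for $u\in U$ and then for $u\in a+U$. It shows that the functions
$$\|\tilde Sf_U(\omega)-k_h^{-1}f_U(\sigma\omega)\|,\qquad\|\tilde Sf_U(\omega+a)-k_h^{-1}f_U(\sigma\omega+a+b_j)\|$$
tend to $0$ in measure on $\Omega'$. Both are bounded by $\operatorname{diam}D\le1$, so their integrals tend to $0$. Since $\tilde S$ is nonexpansive, (2.11) now gives
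$$\mathbb E\big[\mathbf 1_{\Omega'}\|f_U(\sigma\omega+a+b_j)-f_U(\sigma\omega)\|\big]\le2\varepsilon+o(1).$$
By (2.5), it follows that $\mathbb E\|f_U(\omega+a+b_j)-f_U(\omega)\|\le3\varepsilon$ for large $q$. Combining this with (2.11) and translating by $a$, we get
$$\mathbb E\|f_U(\omega+b_j)-f_U(\omega)\|\le5\varepsilon .$$
The function $f_V$ is an average of translates of $f_U$, so (2.10) follows.

Put $b=b_1+\dots+b_M$. By (2.9), $\|f-f_V\|\le\eta_M$ everywhere. Using (2.9) again and adding the inequalities (2.10), we obtain
$$c_0\le\mathbb E\|f(\omega+b)-f(\omega)\|\le2\eta_M+5M\varepsilon<c_0 ,$$
a contradiction. $\square$

**Theorem 2.3.** *For $1\le p<\infty$, the mapping $T$ of Lemma 2.2 has no asymptotically nonexpansive model on any subset, convex or not, of a space $L^p(\nu)$.*

*Proof.* Suppose that $S$ is such a model, with constants $k_n$. Restrict it to the separable set $\Phi(B)$. If $p\le2$, Lemma 1.1 gives a map into a separable Hilbert space that raises all distances to the power $p/2$. It turns $S$ into a model with constants $k_n^{p/2}$. A separable Hilbert space is isometric to a subspace of $L^4$, spanned by independent Gaussian variables. We may therefore assume that $p>2$.

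Normalize $\Phi$ as above, take $m=1$, and define $\Delta$ as in Lemma 2.3. Note that $\Delta\le1$. For $u\in a_j+G_{j-1}$ we have $A_{j,1}u=u+b_j$. By (2.4) and (2.5),
$$\Delta(u+b_j)\le k_h^p\Delta(u)+1/q\le\Delta(u)+(k_h^p-1)+1/q .$$
For fixed $M$, the sum in (2.7) therefore has upper limit at most $0$ as $q\to\infty$.

At least half of the elements of $G$ have $|w|\ge M/2$. So (2.9) gives $\Delta[G]\ge c_0^p/2$, and it also gives $\Delta\le\eta_M^p$ on $V$. Lemma 2.3 now yields $c_0^p/2\le\Theta(\eta_M)$ for every $M$. This is impossible, since $\Theta(\eta_M)\to0$. $\square$

**Remark 2.1.** By (2.3), $\|x_n-Tx_n\|\to0$ forces $x_n\to0$, so $T$ is semi-compact. Thus $T$ satisfies the hypotheses of both Theorem 2.1 and Theorem 2.2 of [12]. Our Theorem 2.2 shows that the class treated there remains larger than the class of Goebel and Kirk [6], even after uniform changes of coordinates and passage to invariant subsets are allowed.

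**Remark 2.2.** If $\Phi$ were required to map onto a convex set, any fixed point free uniformly Lipschitzian self-mapping of $B$ would be a counterexample, by [6]. That argument fails for models, because $C$ may contain fixed points outside $\Phi(B)$.

**Remark 2.3.** For domains that embed uniformly in a Hilbert space, Theorem 2.1 strengthens the nonexpansive remetrization of [7, 9]: the new metric is induced by a uniformly convex norm. The proof also shows that all iterates of the conjugated mappings are $(1+\varepsilon)$-Lipschitz for the Hilbert norm itself. By [8], this cannot always be achieved for a linear operator by a linear change of coordinates.

**Remark 2.4.** Theorems 2.2 and 2.3 are nonlinear counterparts of Foguel's theorem [5]. The device of averaging an embedding over an abelian group is familiar from Aharoni, Maurey and Mityagin [1]. Lemma 2.1 is related to the fact that a small power of a finite metric is Euclidean (see [10]). Here the set may be infinite, and we perturb the norm instead of the points.

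**Example 2.1.** Consider the two mappings given as examples in [12]. The mapping $x\mapsto\frac x2\sin\frac1x$, with $0\mapsto0$, is continuous on $[-1,1]$, and its iterates tend uniformly to $0$ there. It is therefore uniformly equi-continuous on $[-1,1]$. By Theorem 2.1 it has a nonexpansive model, although it is not Lipschitz.

The mapping $x\mapsto x\cos x$ on $[-\pi,\pi]$ interchanges $\pi$ and $-\pi$, while all other orbits tend to $0$. It is not uniformly equi-continuous, so it has no asymptotically nonexpansive model in any space.

**Example 2.2.** Condition (a) of Theorem 2.1 holds for finitely many commuting uniformly equi-continuous mappings. It can fail for mappings that do not commute. On the closed unit disc put
$$T_1(t\zeta)=-t\zeta,\qquad T_2(t\zeta)=t\,\frac{1-2\zeta}{2-\zeta}\qquad(|\zeta|=1,\ 0\le t\le1).$$
Both are norm-preserving Lipschitz involutions whose only fixed point is $0$. Hence both are uniformly Lipschitzian and quasi-nonexpansive. The product $T_1T_2$ fixes $1$, and its other orbits on the unit circle tend to $-1$. So no single uniform embedding makes both mappings nonexpansive.

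## 3. Conclusion

On domains that embed uniformly in a Hilbert space, the uniformly equi-continuous mappings are exactly the uniform conjugates of nonexpansive mappings on subsets of uniformly convex spaces. This description fails if the model must act on a convex set, or if the space must be an $L^p$ space with $p<\infty$. It fails even for a quasi-nonexpansive mapping of the Hilbert ball satisfying Condition (A), and even if asymptotically nonexpansive models are allowed. We have not decided whether Theorem 2.1 extends to bounded subsets of every uniformly convex space.

## References

[1] I. Aharoni, B. Maurey and B. S. Mityagin, *Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces*, Israel J. Math. **52** (1985), 251–265.

[2] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis, Vol. 1*, Amer. Math. Soc. Colloq. Publ. **48**, Providence, RI, 2000.

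[3] R. E. Bruck, *On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces*, Israel J. Math. **38** (1981), 304–314.

[4] D. L. Burkholder, *Martingale transforms*, Ann. Math. Statist. **37** (1966), 1494–1504.

[5] S. R. Foguel, *A counterexample to a problem of Sz.-Nagy*, Proc. Amer. Math. Soc. **15** (1964), 788–790.

[6] K. Goebel and W. A. Kirk, *A fixed point theorem for asymptotically nonexpansive mappings*, Proc. Amer. Math. Soc. **35** (1972), 171–174.

[7] K. Goebel and W. A. Kirk, *A fixed point theorem for transformations whose iterates have uniform Lipschitz constant*, Studia Math. **47** (1973), 135–140.

[8] N. J. Kalton and C. Le Merdy, *Solution of a problem of Peller concerning similarity*, J. Operator Theory **47** (2002), 379–387.

[9] H.-M. Ko and K.-K. Tan, *Contractification of a semigroup of maps*, Proc. Amer. Math. Soc. **77** (1979), no. 2.

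[10] E. Le Donne, T. Rajala and E. Walsberg, *Isometric embeddings of snowflakes into finite-dimensional Banach spaces*, arXiv:1609.03377.

[11] X. Qin, Y. Su and M. Shang, *Strong convergence for three classes of uniformly equi-continuous and asymptotically quasi-nonexpansive mappings*, J. Korean Math. Soc. **45** (2008), 29–40.

[12] G. S. Saluja, *Strong convergence theorems of multi-step iteration with errors for uniformly equi-continuous and asymptotically quasi-nonexpansive mappings*, J. Int. Math. Virtual Inst. **3** (2013), 23–38.

[13] I. J. Schoenberg, *Metric spaces and positive definite functions*, Trans. Amer. Math. Soc. **44** (1938), 522–536.

[14] B. Sz.-Nagy, *On uniformly bounded linear transformations in Hilbert space*, Acta Sci. Math. (Szeged) **11** (1947), 152–157.

[15] H. K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal. **16** (1991), 1127–1138.
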